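\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{observation}[theorem]{Observation}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\def\C{\mathbb C}
\def\R{\mathbb R}
\def\D{\mathfrak D}
\def\Ex{\mathbb E}
\def\cC{\mathcal C}
\def\cF{\mathcal F}
\def\cG{\mathcal G}
\def\cK{\mathcal K}
\def\cM{\mathcal M}
\def\cS{\mathcal S}
\def\Lb{\overline{\mathbb L}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title[Convex invertible cones and the Lyapunov inclusion]
{The gap between convex invertible cones of realizations and the Lyapunov inclusion}
\author{Claude}
\date{Autonomous unpublished manuscript}

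\begin{abstract}
Alpay and Lewkowicz showed that the realizations of generalized positive functions which satisfy one Lyapunov inclusion form a maximal convex invertible cone ({\bf cic}). We determine by how much the converse fails. Consider {\bf cic}s of complex realizations of order $n$ of such functions, which obey the same inertia bounds and contain a minimal realization as well as certain trivial block diagonal ones. The gap of such a cone is the best common bound on the norms of its Cayley transforms, over state coordinates compatible with the signature. It equals $1$ when there is a common Lyapunov factor. We prove that the largest gap has exact order $\sqrt n/\log\log n$, uniformly in the inertia and in the number of inputs. Without closure under inversion, the gap is unbounded already for $n=3$. With closure under all lossless operations of degree $d$, $2\le d\le n$, the largest gap is $\sqrt{n/d}$ up to factors logarithmic in $n$.
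\end{abstract}
\maketitle

\section{Introduction}

The Positive Real Lemma certifies the positivity of a single system by a Lyapunov inclusion. This work asks how nearly one inclusion can certify a whole cone of systems.

Denote by $\C_+$ and $\C_-$ the open right and left half planes. A $p\times p$-valued rational function $\Psi$ is \emph{generalized positive}, $\Psi\in\mathcal{GP}$, if $\Psi+\Psi^*\geq0$ on the imaginary axis, away from the poles. We identify a realization of order $n$ with its complex system matrix,
\[
\Psi(s)=C(sI-A)^{-1}B+D,\qquad
L=\begin{pmatrix}A&B\\C&D\end{pmatrix}\in\C^{r\times r},\qquad r=n+p,
\]
and for a Hermitian $H$ we put $\Lb(H)=\{L: HL+L^*H\geq0\}$. By the generalized Positive Real Lemma \cite{AM,DDGK}, a minimal $L$ realizes a $\mathcal{GP}$ function if and only if it lies in some
\begin{equation}\label{Lyap}
\Lb(H),\qquad H=\diag\{\hat H,I_p\},\qquad \hat H\ \text{Hermitian and non-singular}.
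\end{equation}

Alpay and Lewkowicz \cite[Proposition 4.2, Theorem 7.3]{AL} studied the sets \eqref{Lyap} as a whole. If $\hat H$ has $\nu$ negative eigenvalues, then every element, minimal or not, realizes a $\mathcal{GP}$ function with at most $\nu$ poles in $\C_-$ and at most $n-\nu$ in $\C_+$. Moreover $\Lb(H)$ is a {\bf cic}: it is closed under positive scaling, sums, and inversion of its non-singular elements. Finally, it is a maximal convex set subject to its inertia bounds.

It is natural to ask whether this structure accounts for the Lyapunov factor. To pose the question, fix $\nu\in[0,n]$ and put
\[
\hat E=\diag\{-I_\nu,I_{n-\nu}\},\qquad E=\diag\{\hat E,I_p\}.
\]
Let $\D$ be the algebra of matrices $\diag\{z_1I_\nu,z_2I_{n-\nu},Z\}$ with $z_1,z_2\in\C$ and $Z\in\C^{p\times p}$. Let $\D_+$ consist of its elements with positive definite Hermitian part. We call a convex cone $\cC$ of system matrices \emph{admissible} if
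\begin{itemize}
\item[(a)] each $L\in\cC$ realizes a $\mathcal{GP}$ function, and its block $A$ has at most $\nu$ eigenvalues in $\C_-$ and at most $n-\nu$ in $\C_+$;
\item[(b)] $\cC$ contains the trivial realizations $E\D_+$;
\item[(c)] $\cC$ contains at least one minimal realization.
\end{itemize}
The model examples are the \emph{Lyapunov cones} $\Lb(V^*EV)$, where
\begin{equation}\label{V}
V=\diag\{V_1,V_2,I_p\},\qquad V_1\in GL_\nu(\C),\quad V_2\in GL_{n-\nu}(\C).
\end{equation}
Every set \eqref{Lyap} takes this form in suitable state coordinates. We define the Cayley transform, and the \emph{gap} of an admissible cone, by
\[
T(L)=(EL-I)(EL+I)^{-1},\qquad
\gamma(\cC)=\inf_V\ \sup_{L\in\cC}\|VT(L)V^{-1}\|,
\]
with $V$ as in \eqref{V}. The inverse exists by Lemma \ref{nonsing} below. For $G=V^*V$ and $H=GE$, the bound $\|VT(L)V^{-1}\|\le g$ is the relaxed inclusion
\[
HL+L^*H+\tfrac{g^2-1}{g^2+1}\,(G+L^*GL)\geq0 .
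\]
Always $\gamma\geq1$. A cone with $\gamma>1$ lies in no set \eqref{Lyap}, whatever the inertia of $\hat H$; see Observation \ref{model}. Our main result is the following.

\begin{theorem}\label{main}
There are absolute constants $c_1,c_2>0$ such that for all $n\geq3$, $\nu\in[0,n]$ and $p\geq1$:

(I) Every admissible {\bf cic} satisfies $\displaystyle\gamma(\cC)\le c_1\frac{\sqrt n}{\log\log n}$.

(II) Some admissible {\bf cic} with non-empty interior satisfies $\displaystyle\gamma(\cC)\geq c_2\frac{\sqrt n}{\log\log n}$.
\end{theorem}

By Zorn's lemma, the cone in part (II) extends to a {\bf cic} which is maximal among those satisfying (a). Thus, for large $n$, the list of maximal {\bf cic}s in \cite{AL} is not exhaustive, even in the positive case $\nu=n$. Part (I) is the best approximate converse. It depends on inversion: for admissible convex cones no bound in terms of $n$ exists; see Example \ref{convex}.

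One may try to obtain an exact converse by allowing more operations. A \emph{lossless operation of degree $d$} is a map
\begin{equation}\label{LFT}
(T_1,\ldots,T_d)\mapsto T_0=U_{00}+U_{01}\mathbf T(I-U_{11}\mathbf T)^{-1}U_{10},
\qquad \mathbf T=\diag\{T_1,\ldots,T_d\}.
\end{equation}
Here $U=(U_{ij})_{i,j=0}^1$ is unitary of order $r+dr$, all its $r\times r$ blocks lie in $\D$, and $\|U_{00}\|<1$. We call $\cC$ \emph{$d$-closed} if, for each such operation, $T_1,\ldots,T_d\in T(\cC)$ implies $T_0\in T(\cC)$ whenever $I-U_{11}\mathbf T$ and $I-T_0$ are non-singular. Lyapunov cones are $d$-closed for every $d$.

\begin{theorem}\label{degree}
There are absolute constants $c_1,c_2>0$ such that for all $n\geq3$, $\nu\in[0,n]$, $p\geq1$ and $d\geq2$:

(I) Every admissible $d$-closed {\bf cic} satisfies $\gamma(\cC)\le c_1\big(1+\sqrt{(n/d)\log d}\,\big)$.

(II) Some admissible $d$-closed {\bf cic} satisfies $\gamma(\cC)\geq c_2\sqrt{n/d}\,/\log n$.
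\end{theorem}

Hence lossless operations of bounded degree cannot force a common Lyapunov factor in all orders. Even a bounded gap requires a degree which is linear in $n$ up to logarithms, and such a degree suffices.

The paper is organized as follows. Section \ref{S:hist} reviews related work, and Section \ref{S:adm} collects basic facts on admissible cones. Part (II) of Theorem \ref{main} is proved in Sections \ref{S:W} and \ref{S:constr}, and part (I) in Sections \ref{S:norm} and \ref{S:upper}. Section \ref{S:deg} is devoted to Theorem \ref{degree}, and Section \ref{S:end} to the remaining questions.

Throughout, $\lesssim$ and $\gtrsim$ hide absolute constants. We write $|x|_q$ for the $\ell_q$ norm, $|x|=|x|_2$, and $\|X\|$ for the spectral norm.

\section{A historical perspective}\label{S:hist}

Convex invertible cones were introduced by Cohen and Lewkowicz \cite{CL1}. In \cite{CL2} they examined when the regular inertia of the convex hull of two matrices and their inverses yields a common Lyapunov factor, with emphasis on the real $2\times2$ case. In general it does not. That test uses one round of inversion, whereas a {\bf cic} must withstand arbitrarily many.

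Ando \cite{A1,A2} characterized the sets of matrices with a common Lyapunov or Stein solution. As recalled in \cite[Section 2]{Le}, he showed that the structural properties found in \cite{CL1} do not characterize these sets. So the qualitative failure of the converse, for cones of matrices, is not new. Lewkowicz \cite[Theorem 4.1]{Le} recovered a converse for $H=I$ by adding invariance under unitary similarity, which prescribes the inner product in advance. We know of no earlier estimate, from either side, of the size of the failure.

The closest quantitative result is due to Ando and Shih \cite{AS}; see also \cite{BNT}. A family of $n\times n$ matrices which is contractive in some norm is bounded by $\sqrt n$ in some Euclidean norm, and this order is sharp. In Theorem \ref{main} no norm is given, and the answer is smaller than $\sqrt n$ by an unbounded factor.

Several ideas below come from Banach space theory. The link between bi-convexity and martingale transforms is Burkholder's \cite{B1}. A link between martingale transforms and quadratic forms appears in \cite{KKV}. Martingale transform constants of matrices acting from $\ell_1$ to $\ell_\infty$ are studied, e.g., in \cite{GMS,LN}. Proposition \ref{MW} is in the spirit of the theorem of Milman and Wolfson \cite{MW} on spaces of extremal Euclidean distance. The specialized results on which the proofs rely are taken from \cite{BCL,BDM,B2,MV}, and each is stated where it is used.

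\section{Admissible cones and the Lyapunov inclusion}\label{S:adm}

We begin by restating condition (a) as non-singularity.

\begin{lemma}\label{nonsing}
For a convex cone $\cC$ satisfying (b), condition (a) holds if and only if $EL+\Delta$ is non-singular for all $L\in\cC$ and $\Delta\in\D_+$.
\end{lemma}

\begin{proof}
Assume (a), and let $L'=L+E\Delta$ have blocks $A',B',C',D'$. For small real $t$ of either sign, $L'+tI\in\cC$. The two inertia bounds then leave $A'$ no imaginary eigenvalue. Also $L'-\diag\{0,tI_p\}\in\cC$ for small $t>0$. Evaluating its transfer function at $s=0$ shows that $D'-C'A'^{-1}B'$ has positive definite Hermitian part. Hence $L'$ is non-singular.

Conversely, fix $L\in\cC$ and $\omega\in\R$. As $t\to\infty$, the polynomials
\[
z\mapsto t^{-p}\det\big(EL+\diag\{zI-i\omega\hat E,\,tI_p\}\big)
\]
tend to $\det(\hat EA-i\omega\hat E+zI)$. By Hurwitz's theorem the limit has no zero in $\C_+$. So for $\epsilon>0$ the matrix $A+\epsilon\hat E$ has no imaginary eigenvalue, and therefore has the inertia of $\hat E$. Letting $\epsilon\to0$ gives the inertia bounds.

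Next put $Y=C(i\omega I-A-\epsilon\hat E)^{-1}B+D$. By Schur complements, $Y+Z$ is non-singular whenever $Z+Z^*>0$. If $\re u^*Yu<0$ for some $u$, one can choose such a $Z$ with $Zu=-Yu$. Hence $Y+Y^*\geq0$, and letting $\epsilon\to0$ gives $\Psi\in\mathcal{GP}$.
\end{proof}

Minimal realizations are dense in $\C^{r\times r}$, so a non-empty interior implies (c).

\begin{observation}\label{model}
(I) A Lyapunov cone is an admissible {\bf cic}, is $d$-closed for all $d$, and has gap $1$.

(II) An admissible cone contained in a set \eqref{Lyap} has gap $1$.
\end{observation}

\begin{proof}
Since $T(tE)\to I$ as $t\to\infty$, the gap is always at least $1$.

(I) We have $L\in\Lb(V^*EV)$ if and only if $VELV^{-1}$ has positive semidefinite Hermitian part, that is, if and only if $T(L)$ exists and $VT(L)V^{-1}$ is a contraction. The matrix $V$ commutes with $\D$, and \eqref{LFT} maps contractions to a contraction. The claims now follow from Lemma \ref{nonsing}.

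(II) By (b), $zHE+\bar zEH\geq0$ for all $z\in\C_+$. Thus $HE=EH>0$. The matrix $V=(HE)^{1/2}$ is of the form \eqref{V}, and $H=V^*EV$.
\end{proof}

\begin{example}\label{convex}
Convexity alone gives no bound on the gap. Take $n=\nu=3$ and $p=1$. All the matrices
\[
N=\alpha N_1+\beta N_2=\begin{pmatrix}0&\alpha&0\\ \beta&0&\alpha\\0&-\beta&0\end{pmatrix}
\]
are nilpotent. Given $\rho>0$, let $\cC$ be the convex cone of the matrices
\[
E\big(\Delta+t(I+\diag\{N,0\}+X)\big),\qquad
\Delta\in\overline{\D_+},\quad t\geq0,\quad|\alpha|,|\beta|\le\rho,\quad\|X\|\le\delta.
\]
For $X=0$ and $t>0$ these matrices have inverses of norm at most $c(\rho)/t$. By Lemma \ref{nonsing}, $\cC$ is admissible for small $\delta>0$.

The set $T(\cC)$ contains $\diag\{\pm\frac12N-\frac14N^2,0\}$. A common bound $g$ on $T(\cC)$ therefore bounds both $\rho N_1$ and $\rho N_2$ by $2g$, in the same norm. Since $N_1N_2=\diag\{1,-1,0\}$, we get $\gamma(\cC)\geq\rho/2$.\qed
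\end{example}

\section{A matrix with small martingale transforms}\label{S:W}

In this section all functions are dyadic step functions on $[0,1)$. Let $h_I$ be the $L_2$-normalized Haar functions and $f_I=\int fh_I$. A \emph{Haar multiplier} is an operator
\[
\Theta f=\theta_0\int f+\sum_I\theta_If_Ih_I,\qquad \theta_0,\theta_I\in\C,\quad|\theta_0|,|\theta_I|\le1 .
\]
For a matrix $W$ acting between finite-dimensional normed spaces $X$ and $Y$, put
\[
\beta(W:X\to Y)=\sup_\Theta\|W\Theta\|_{L_2(X)\to L_2(Y)}.
\]
The same constant bounds martingale transforms on any finite binary tree with arbitrary branching probabilities. Indeed, by continuity these may be taken to be dyadic rationals. Each branching is then simulated by a block of fair coin tosses, all carrying the same multiplier.

The next lemma is standard. We include the stopping time proof, in the manner of \cite{La}.

\begin{lemma}\label{extrap}
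Suppose that $|\int g^TW\Theta f|\le b$ for all $\Theta$, whenever $\|f\|_X\le1$ and $\|g\|_{Y^*}\le1$ pointwise. Then $\beta(W:X\to Y)\lesssim b$.
\end{lemma}

\begin{proof}
Let $f,g$ be arbitrary, $F=\|f\|_X$ and $G=\|g\|_{Y^*}$. Choosing the multipliers and rescaling gives, for each dyadic interval $Q$,
\[
\sum_{I\subset Q}|g_I^TWf_I|\le b\,|Q|\sup_QF\,\sup_QG .
\]
Call children of $Q$ the maximal dyadic subintervals on which the average of $F$ exceeds $4\langle F\rangle_Q$ or the average of $G$ exceeds $4\langle G\rangle_Q$. They cover at most half of $Q$. Replacing $f,g$ by their averages on the children bounds them on $Q$ by $8\langle F\rangle_Q$ and $8\langle G\rangle_Q$. It does not change the terms in which $I$ lies in no child. These terms therefore sum to at most $64b|Q|\langle F\rangle_Q\langle G\rangle_Q$.

Iterate, starting from $[0,1)$. With $\mathsf M$ the dyadic maximal operator, we obtain
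\[
\sum_I|g_I^TWf_I|\le128\,b\int\mathsf MF\cdot\mathsf MG\le512\,b\,\|F\|_2\|G\|_2 .
\]
The term with $\theta_0$ is at most $b\|F\|_1\|G\|_1$.
\end{proof}

Denote by $\tilde q$ the exponent conjugate to $q$. By Burkholder's inequality \cite{B2}, for $2\le q<\infty$ every $\Theta$ has norm at most $q-1$ on the complex space $L_{\tilde q}$, and hence on $L_{\tilde q}(\ell_{\tilde q})$. Lemma \ref{extrap} gives the first of the bounds
\begin{equation}\label{lq}
\beta(I:\ell_{\tilde q}^m\to\ell_{\tilde q}^m)\lesssim q,\qquad
\beta(I:\ell_1^m\to\ell_1^m)\lesssim\log m\quad(m\geq2).
\end{equation}
The second follows by taking $q=2+\log m$.

\begin{proposition}\label{W}
For all large $m$ there is a non-singular $m\times m$ matrix $W$, with entries of modulus $1$, such that
\[
\|W\|\lesssim\sqrt m,\qquad\beta(W:\ell_1^m\to\ell_\infty^m)\lesssim\log\log m .
\]
\end{proposition}

\begin{proof}
Choose the entries independently and uniformly on the unit circle. Almost surely $W$ is non-singular. By Hoeffding's inequality on a pair of $\frac14$-nets, a given $i\times j$ submatrix has norm above $2t$ with probability at most $4\cdot81^{i+j}e^{-t^2/4}$. So we may fix $W$ with $\|W\|\lesssim\sqrt m$ such that, for all $i,j$, every $i\times j$ submatrix has norm $\lesssim\sqrt{(i+j)\log m}$.

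Order the entries of a vector $x$ by decreasing modulus, and cut it into pieces of $1,2,4,\ldots$ entries. The piece with $2^j$ entries has Euclidean norm at most $\min\{|x|,2^{-j/2}|x|_1\}$. Doing the same for $y$ and summing over pairs of pieces gives
\begin{equation}\label{spread}
|y^TWx|\lesssim(\log m)^3\big(|x|\,|y|_1+|x|_1|y|\big).
\end{equation}

Now let $|f|_1\le1$ and $|g|_1\le1$ pointwise. Put $q=8\log\log m\geq4$ and $\eta=e^{-q}=(\log m)^{-8}$. We split each coordinate $f_j$ of $f$ at height $\eta$. Let $\Omega_j$ be the union of the maximal dyadic intervals on which the average of $|f_j|$ exceeds $\eta$. If $\int|f_j|>\eta$, put $f_j'=0$. Otherwise obtain $f_j'$ by averaging $f_j$ over each of these intervals. Let $f''=f-f'$. Then
\begin{equation}\label{good}
\|f'\|_{L_2(\ell_2)}^2\le2\eta,\qquad\|f'\|_{L_4(\ell_1)}\le4 .
\end{equation}
The first bound holds because $|f_j'|\le2\eta$ and $\sum_j\int|f'_j|\le1$. For the second, if $\varphi\geq0$ then
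\[
\int\varphi\,|f'|_1\le\int\mathsf M\varphi\cdot|f|_1\le4\|\varphi\|_{4/3}.
\]

The function $\Theta f_j''$ vanishes outside $\Omega_j$, and $\chi=\sum_j1_{\Omega_j}$ satisfies $\int\chi\le1/\eta$. Hence $|\Theta f''|_1\le\chi^{1/q}|\Theta f''|_{\tilde q}$ and $\|\chi^{1/q}\|_4\le e$. By H\"older's inequality, \eqref{lq} and \eqref{good},
\begin{equation}\label{bad}
\|\Theta f''\|_{L_{4/3}(\ell_1)}\le e\,\|\Theta f''\|_{L_2(\ell_{\tilde q})}\lesssim q\,\|f''\|_{L_2(\ell_1)}\lesssim q .
\end{equation}

Split $g=g'+g''$ in the same way, and write
\[
\int g^TW\Theta f=\int g^TW\Theta f''+\int(\Theta g'')^TWf'+\int g'^TW\Theta f' .
\]
Since $|y^TWx|\le|y|_1|x|_1$, the first two terms are $\lesssim q$ by \eqref{good} and \eqref{bad}. By \eqref{spread}, \eqref{lq} and \eqref{good}, the third is $\lesssim(\log m)^4\sqrt\eta=1$. Lemma \ref{extrap} completes the proof.
\end{proof}

\section{Construction of a convex invertible cone with a large gap}\label{S:constr}

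For bounded $n$ the lower bounds in both theorems are met by a Lyapunov cone, so let $n$ be large. Put $m=\max\{\nu,n-\nu\}\geq n/2$, and take $W$ from Proposition \ref{W}. Write $x=(x',x'')\in\C^m\oplus\C^{r-m}$, where the first summand is a state block of size $m$. On this summand every element of $\D$ acts as a scalar. Put
\[
\|x\|_{(q)}^2=|x'|_q^2+|x''|^2,\qquad\tilde Wx=(Wx',x'').
\]
For $\log m\le q\le\infty$ and $0<\epsilon\le\frac1{10}$, let
\[
\cS(q,\epsilon)=\{S\in\C^{r\times r}:\ \|Sa\|_{(\tilde q)}\le\epsilon\|\tilde Wa\|_{(q)}\ \text{ for all }a\}.
\]
Since $\|\tilde Wa\|_{(q)}\le e^2\|a\|_{(\tilde q)}$, each such $S$ has spectral radius less than $1$.

We use the wave variables of network theory. Let $\Delta\in\D_+$ have Hermitian part $R$. The \emph{waves} of a pair $(x,y)\in\C^r\times\C^r$ relative to $\Delta$ are
\[
a=\tfrac12R^{-1/2}(y+\Delta^*x),\qquad b=\tfrac12R^{-1/2}(y-\Delta x).
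\]
They determine the pair, and on each of the two summands
\begin{equation}\label{power}
a-b=R^{1/2}x,\qquad|a|^2-|b|^2=\re x^*y .
\end{equation}
The relation $b=Sa$ is equivalent to $y=M(\Delta,S)x$, where
\[
M(\Delta,S)=\Delta+2R^{1/2}S(I-S)^{-1}R^{1/2}.
\]
Let $\cG(q,\epsilon)$ be the set of all $M(\Delta,S)$ with $\Delta\in\D_+$ and $S\in\cS(q,\epsilon)$. It contains $\D_+$ and, as $W$ is non-singular, a neighborhood of $I$. It is invariant under positive scaling and under $M\mapsto EME$.

\begin{lemma}\label{large}
An admissible cone $\cC$ containing $E\,\cG(q,\epsilon)$ has $\gamma(\cC)\gtrsim\epsilon\sqrt n$.
\end{lemma}

\begin{proof}
We have $T(EM(I,S))=S$, and $\cS(q,\epsilon)$ contains the matrices $\epsilon e_ie_j^TW\oplus0$. Let $V_0$ be the block of $V$ on the first summand. In terms of the Frobenius and trace norms,
\[
\max_{i,j}\|V_0e_ie_j^TWV_0^{-1}\|\geq\frac{\|V_0\|_F\|WV_0^{-1}\|_F}m\geq\frac{\|W\|_{\rm tr}}m\geq\frac{\|W\|_F^2}{m\|W\|}\gtrsim\sqrt m .\qedhere
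\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(II)]
Let $\beta=\beta(W:\ell_1^m\to\ell_\infty^m)\geq1$ and $\epsilon=1/(10\beta)$. Let $\cM$ be the set of values of all finite expressions built from $\cG(\infty,\epsilon)$ by sums and by inversions of non-singular matrices. It is a {\bf cic}, invariant under $M\mapsto EME$, so $E\cM$ is a {\bf cic} too. By Lemmas \ref{nonsing} and \ref{large}, it suffices to show that every $M\in\cM$ is non-singular.

View an expression for $M$ as a tree with leaves $M(\Delta_l,S_l)$, and suppose that $Mx_0=0$. Attach to each node a pair in the graph of its value, as follows. The root gets $(x_0,0)$. If a sum $M_1+M_2$ has the pair $(x,y)$, its children get $(x,M_1x)$ and $(x,M_2x)$. If an inversion has the pair $(x,y)$, its child gets $(y,x)$.

Attach also to each node its \emph{background}, the value it takes when all $S_l$ are replaced by $0$. This lies in $\D_+$. Let $a,b$ be the waves of the pair relative to the background. At the leaves, $b_l=S_la_l$.

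The quantity $\re(x'')^*y''$ is additive at sums, unchanged by inversions, and zero at the root. So by \eqref{power},
\begin{equation}\label{second}
\sum_l|a_l''|^2=\sum_l|b_l''|^2 .
\end{equation}

On the first summand the backgrounds are scalars $z\in\C_+$. At an inversion whose child has background $z$ and waves $a_1,b_1$, substitution gives
\[
a'=\frac z{|z|}\,a_1',\qquad b'=-\frac{\bar z}{|z|}\,b_1' .
\]
At a sum $z=z_1+z_2$, with $t_j=\re z_j/\re z$, it gives
\[
a'=\sum_j\sqrt{t_j}\,a_j',\qquad b'=\sum_j\sqrt{t_j}\,b_j',\qquad
\frac{a_1'-b_1'}{\sqrt{t_1}}=\frac{a_2'-b_2'}{\sqrt{t_2}} .
\]
Use the $t_j$ as branching probabilities, and let $\pi$ be the probability of reaching a node. Put
\[
g=\varphi\,a'/\sqrt\pi,\qquad f=\psi\,b'/\sqrt\pi .
\]
Here the unimodular numbers $\varphi,\psi$ equal $1$ at the root and pass unchanged to the children of a sum. At each inversion they are adjusted so that $f$ and $g$ do not change. At every sum we then have
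\[
f=t_1f_1+t_2f_2,\qquad g=t_1g_1+t_2g_2,\qquad g_1-g_2=\frac\varphi\psi\,(f_1-f_2).
\]
At the root $y=0$, so there $g=-(\bar z/z)f$. Thus $g$ is a martingale transform of $f$ with unimodular multipliers, and hence
\[
\sum_l|Wa_l'|_\infty^2\le\beta^2\sum_l|b_l'|_1^2 .
\]
Together with \eqref{second} and $b_l=S_la_l$, this yields
\[
\sum_l\|b_l\|_{(1)}^2\le\epsilon^2\sum_l\|\tilde Wa_l\|_{(\infty)}^2\le\epsilon^2\beta^2\sum_l\|b_l\|_{(1)}^2 .
\]
So all $b_l$ vanish. The pair at each leaf, and hence at each node, lies in the graph of the background. The background of the root is non-singular, so $x_0=0$.
\end{proof}

\section{Closure under inversion and a norm on the state space}\label{S:norm}

Let now $\cC$ be any admissible {\bf cic}, and let $\cM$ be the closure of $E\cC$. It is a closed convex cone containing $\overline{\D_+}$. By Lemma \ref{nonsing}, its elements have spectrum in $\overline{\C_+}$. With each non-singular $M$ it contains $EM^{-1}E$.

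The map $M\mapsto E(M+iI)^{-1}E$ thus preserves the dense subset of $\cM$ whose spectrum lies in $\C_+$. Its third iterate is $M\mapsto EME$, because $z\mapsto1/(z+i)$ has order three. Hence $E\cM E=\cM$, and $\cM$ is itself a {\bf cic}. Put
\[
\cK=\{X:\ I+\zeta X\in\cM\ \text{ for all }|\zeta|\le1\}.
\]
This set is closed, convex, balanced, and invariant under $X\mapsto EXE$. It contains the contractions in $\D$, and its elements have spectral radius at most $1$. Moreover,
\begin{equation}\label{TK}
T(\cC)\subset\cK .
\end{equation}
Indeed, let $M\in\cM$ have spectrum in $\C_+$, let $T=(M-I)(M+I)^{-1}$, and let $|\zeta|=1$. Then $M'=(I-\zeta T)(I+\zeta T)^{-1}$ is the image of $M$ under an automorphism of $\C_+$. Such a map is composed of imaginary translations, positive scalings and inversions. So $M'\in\cM$, and $I+\zeta T=2(I+M')^{-1}\in\cM$. Convexity and a limit give \eqref{TK}.

Write $X\circ Y=XY+YX$. For $k=2^h$, identify $\{1,\ldots,k\}$ with the leaves of the full binary tree of height $h\geq1$. Let $\Pi$ be the orthogonal projection of $\R^k$ onto the span of the Haar vectors of the inner nodes of even depth, the root having depth $0$.

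\begin{lemma}\label{quad}
If $X_a,Y_a\in\cK$ for $a=1,\ldots,k$, then
\[
\frac1k\sum_{a,b}\Pi_{ab}\,X_a\circ Y_b\in8\cK .
\]
\end{lemma}

\begin{proof}
For $|\lambda|<1$ place $I+\lambda X_a$ at leaf $a$. Form the arithmetic mean of the children at inner nodes of odd depth, and the harmonic mean $2(M_1^{-1}+M_2^{-1})^{-1}$ at inner nodes of even depth. All the inverses exist. Indeed, a holomorphic $\cM$-valued function with $M(0)=I$ is everywhere non-singular, by Hurwitz's theorem applied to $\det(M(\lambda)+\delta I)$ as $\delta\downarrow0$.

If $M_j=I+\lambda P_j+O(\lambda^2)$, then the harmonic mean equals
\[
\tfrac12(M_1+M_2)-\tfrac14\lambda^2(P_1-P_2)^2+O(\lambda^3).
\]
Summing over the nodes, we find that the coefficient of $\lambda^2$ in the function $M(\lambda)$ at the root is $-Q(X)$, where $Q(X)=\frac1k\sum_{a,b}\Pi_{ab}X_aX_b$. For $|\zeta|\le1$ and $0<t<1$,
\[
I-\tfrac12\zeta t^2Q(X)=\frac1{2\pi}\int_0^{2\pi}\big(1+\re(\zeta e^{-2i\theta})\big)M(te^{i\theta})\,d\theta\in\cM .
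\]
Thus $Q(X)\in2\cK$. The sum in the statement equals $2Q(\frac{X+Y}2)-2Q(\frac{X-Y}2)$.
\end{proof}

Write $X\prec\cK$ if $X$ lies in an absolute multiple of $\cK$. Taking $k=2$, $X_2=-X_1$ and $Y_2=-Y_1$, and using $2XYX=X\circ(X\circ Y)-X^2\circ Y$, we obtain
\begin{equation}\label{Jordan}
X,Y\prec\cK\quad\Longrightarrow\quad X\circ Y\prec\cK,\quad XYX\prec\cK .
\end{equation}
From now on, unless stated otherwise, $A,B,C,D$ denote the blocks of a matrix $X\in\cK$. Define
\[
\|x\|_\cC=\sup_{X\in\cK}|Cx|,\qquad x\in\C^n .
\]

\begin{proposition}\label{norm}
(I) $\|\cdot\|_\cC$ is a norm, and for $X\in\cK$,
\[
\|Ax\|_\cC\lesssim\|x\|_\cC,\qquad\|Bu\|_\cC\lesssim|u|,\qquad|Cx|\le\|x\|_\cC,\qquad\|D\|\lesssim1 .
\]
In particular, $\cK$ is compact.

(II) Let $k=2^h$, let $A_1,\ldots,A_k$ be upper left blocks of elements of $\cK$, and let $\varepsilon_b$ be independent uniform signs. Then
\[
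\Ex\Big\|\sum_b\varepsilon_bA_bx\Big\|_\cC\lesssim\frac kh\,\|x\|_\cC .
\]
\end{proposition}

\begin{proof}
(I) Both $\diag\{I_n,0\}$ and $\diag\{0,I_p\}$ lie in $\cK$. By \eqref{Jordan}, the matrices $\diag\{A,0\}$ and $\diag\{0,D\}$ are $\prec\cK$, and so is the off-diagonal part of $X$.

For unit vectors $\xi,\eta\in\C^p$, the matrix $\diag\{0,D\circ\xi\eta^*\}\prec\cK$ has rank at most two and trace $2\eta^*D\xi$. Its spectral radius is bounded, so $\|D\|\lesssim1$.

Let $X_1,X_2$ be the off-diagonal parts of two elements of $\cK$, and let $Z$ be a $p\times p$ contraction. The lower right blocks of $X_1\circ X_2$ and of $X_1X_2\diag\{0,Z\}X_2X_1$ are bounded. That is,
\[
\|C_1B_2+C_2B_1\|\lesssim1,\qquad\|C_1B_2ZC_2B_1\|\lesssim1 .
\]
Maximizing over $Z$ gives $\|C_1B_2\|\,\|C_2B_1\|\lesssim1$. These two norms also differ by a bounded amount, so $\|C_1B_2\|\lesssim1$. This proves $\|Bu\|_\cC\lesssim|u|$.

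For $X'\in\cK$, the lower left block of $X'\circ\diag\{A,0\}$ is $C'A$. This proves $\|Ax\|_\cC\lesssim\|x\|_\cC$.

It remains to show that $\|\cdot\|_\cC$ is finite and definite. The subspaces $\{\|x\|_\cC<\infty\}$ and $\{\|x\|_\cC=0\}$ are invariant under the upper left blocks of the span of $\cK$. Let $L\in\cC$ be minimal, with blocks $A_L,B_L,C_L,D_L$. By \eqref{TK} and \eqref{Jordan}, the span of $\cK$ contains all polynomials in $T(L)$, and in particular $EL$. It also contains $E$. So both subspaces are invariant under $\hat E$ and $A_L$. The first contains the range of $B_L$, and the second lies in the kernel of $C_L$. By minimality they are $\C^n$ and $\{0\}$.

(II) Put $y_a=\sum_b\Pi_{ab}A_bx$, and fix a unit vector $\xi\in\C^p$. Choose $X_a\in\cK$ and contractions $Z_a$ with $Z_aC_ay_a=\|y_a\|_\cC\,\xi$. Apply Lemma \ref{quad}, after scaling, to $\diag\{0,Z_a\}\circ X_a$ and $\diag\{A_b,0\}$. The lower left block of the result is $\frac1k\sum_{a,b}\Pi_{ab}Z_aC_aA_b$. Therefore
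\begin{equation}\label{PiA}
\frac1k\sum_a\Big\|\sum_b\Pi_{ab}A_bx\Big\|_\cC\lesssim\|x\|_\cC .
\end{equation}

Fix $a$ and an even $l<h$. There are $k2^{-l-1}$ leaves $b$ whose last common ancestor with $a$ has depth $l$. For each of them,
\[
k|\Pi_{ab}|=2^l-\sum_{j<l,\ j\text{ even}}2^j\geq\tfrac23\,2^l .
\]
Hence $\sum_b|\Pi_{ab}|\geq h/6$.

Now replace $A_b$ in \eqref{PiA} by $\varepsilon_bA_{b+j}$, with indices modulo $k$. The expectation of the $a$-th norm is $\Ex\|\sum_b|\Pi_{a,b-j}|\,\varepsilon_bA_bx\|_\cC$. By the triangle inequality, its average over $j$ is at least $\frac h{6k}\Ex\|\sum_b\varepsilon_bA_bx\|_\cC$.
\end{proof}

\section{From a norm to an approximate Lyapunov factor}\label{S:upper}

For a compact set $\cF$ of $N\times N$ matrices, put
\[
\kappa(\cF)=\inf_{P\in GL_N(\C)}\ \sup_{F\in\cF}\|PFP^{-1}\| .
\]
We first remove the dependence on $p$.

\begin{observation}\label{reduce}
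Let $\cC$ be an admissible {\bf cic} and $N=n+1$. Let $\cF$ be invariant under conjugation by all $\diag\{\pm I_\nu,\pm I_{n-\nu},\pm1\}$. Suppose that $\cF$ contains
\[
\begin{pmatrix}A&0\\0&0\end{pmatrix},\qquad\begin{pmatrix}0&B\xi\\0&0\end{pmatrix},\qquad\begin{pmatrix}0&0\\ \xi^*C&0\end{pmatrix}
\]
for the blocks $A,B,C$ of every element of $T(\cC)$ and all unit $\xi\in\C^p$. Then $\gamma(\cC)\lesssim1+\kappa(\cF)$.
\end{observation}

\begin{proof}
Suppose that $G>0$ and $F^*GF\le K^2G$ on $\cF$. Averaging over the sign matrices and scaling, we may take $G=\diag\{V_1^*V_1,V_2^*V_2,1\}$. For the corresponding $V$ in \eqref{V}, three blocks of $VT(L)V^{-1}$ have norm at most $K$. The fourth is bounded by \eqref{TK} and Proposition \ref{norm}(I).
\end{proof}

The next lemma is a normalized theorem of the alternative.

\begin{lemma}\label{dual}
Let $0<K<\kappa(\cF)$. On some finite probability space there are a random $F\in\cF$ and a random linear functional $u$ on $\C^N$ with the following properties. The seminorm $|x|_u=(\Ex|u(x)|^2)^{1/2}$ is not identically zero and, with $v(x)=u(Fx)/K$,
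\[
|u(x)|\le\sqrt N\,|x|_u,\qquad|x|_u^2\le\Ex|v(x)|^2\qquad\text{for all }x .
\]
\end{lemma}

\begin{proof}
Consider the convex hull of the matrices $F^*yy^*F-K^2yy^*$, with $F\in\cF$ and $|y|=1$. Suppose it contains no positive semidefinite matrix. Separation then gives $Q\geq0$ with $FQF^*<K^2Q$ on $\cF$. So $Q>0$ and $\kappa(\cF)\le K$, a contradiction.

Hence there are finitely many $F_j\in\cF$ and $y_j\neq0$ with
\[
\sum_jF_j^*y_jy_j^*F_j\geq K^2P,\qquad P=\sum_jy_jy_j^* .
\]
Let $P^+$ be the Moore--Penrose inverse. Give outcome $j$ the probability $\pi_j=y_j^*P^+y_j/\operatorname{rank}P$, and there put $F=F_j$ and $u(x)=y_j^*x/\sqrt{\pi_j}$. Then $|x|_u^2=x^*Px$. The first inequality follows from $|y_j^*x|^2\le(y_j^*P^+y_j)(x^*Px)$, and the second from the last display.
\end{proof}

We shall use the entropy theorem of Mendelson and Vershynin \cite[Theorem 1]{MV}. A set of points is \emph{$\delta$-shattered} by a class of real functions if there is a level function $\ell$ such that, for every choice of signs $\varepsilon$ on the set, some member $f$ satisfies $\varepsilon\cdot(f-\ell)\geq\delta$ there. The theorem provides absolute constants $c,c'>0$ with the following property. Let $0<t<1$, and consider a class bounded by $1$ which does not $ct$-shatter any $k$ points. Then, for every probability measure, the class is covered by $(2/t)^{c'k}$ balls of radius $t$ in $L_2$.

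\begin{proposition}\label{MW}
There is an absolute $k_0$ with the following property. Let $k\geq k_0$ and $N\geq2^{k^5}$. Suppose that, for some norm $\|\cdot\|_o$ on $\C^N$ and some $\tau>0$,
\begin{equation}\label{Rad}
\Ex\Big\|\sum_{a=1}^k\varepsilon_aF_ax\Big\|_o\le\tau k\|x\|_o\qquad\text{for all }F_1,\ldots,F_k\in\cF,\ x\in\C^N .
\end{equation}
Then $\kappa(\cF)\lesssim\tau\sqrt N$.
\end{proposition}

\begin{proof}
Scale $\cF$ so that $\tau=1$. Taking all $F_a$ equal gives $\|Fx\|_o\le k\|x\|_o$. Suppose that $\kappa(\cF)>K=\Lambda\sqrt N$ with $\Lambda\geq4$, and take $F,u,v$ from Lemma \ref{dual}. We must show that $\Lambda\lesssim1$. Put $\alpha=2^{-k^4}$ and $J=2^{k^2}$.

\emph{Step 1: an extremal vector.} Let $\varphi(x)$ be the least $t\geq|x|_u$ such that $\Pr(|v(x)|>t)\le\alpha$. This function is a minimum of finitely many seminorms, and is not identically zero. Scale $\|\cdot\|_o$ so that $\varphi\le\|\cdot\|_o$ and $\varphi(y)=\|y\|_o=1$ for some $y$. For every outcome,
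\begin{equation}\label{vbound}
|v(x)|\le|Fx|_u/\Lambda\le k\|x\|_o .
\end{equation}
The event $\Omega=\{|v(y)|>\frac12\}$ has probability at least $\alpha$. If $|y|_u<1$, this follows from $\varphi(y)=1$. If $|y|_u=1$, it follows from $1\le\Ex|v(y)|^2\le\frac14+k^2\Pr(\Omega)$.

\emph{Step 2: many independent images.} We choose $w_1,\ldots,w_J\in\cF y$ so that each is at $|\cdot|_u$-distance at least $\Lambda/4$ from the span of the previous ones. Work in the Hilbert space defined by $|\cdot|_u$. The squared norm of the restriction of $u$ to that span has expectation less than $J$. So for some outcome in $\Omega$ this norm is at most $\sqrt{J/\alpha}$. For this outcome put $w_i=Fy$, and let $\delta$ be its distance from the span. Since $|w_i|_u\le k$,
\[
\tfrac12\Lambda\sqrt N\le|u(w_i)|\le\sqrt N\,\delta+k\sqrt{J/\alpha}.
\]
As $k^2J/\alpha\le N$, we get $\delta\geq\Lambda/2-1\geq\Lambda/4$.

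The Gram matrix of the $w_i$ thus has determinant at least $(\Lambda/4)^{2J}$, and its eigenvalues are at most $Jk^2$. Consider the random vector $Y=(v(w_i))_{i\le J}\in\C^J$. By Lemma \ref{dual}, the eigenvalues of $\Ex YY^*$ dominate those of the Gram matrix. Let $\mathcal U\subset\C^J$ be a subspace of dimension $j\le\sqrt J$. The arithmetic-geometric mean inequality for the $J-j$ smallest eigenvalues gives, for large $k$,
\begin{equation}\label{far}
\Ex\dist(Y,\mathcal U)^2\geq(J-j)\left(\frac{(\Lambda/4)^{2J}}{(Jk^2)^j}\right)^{1/(J-j)}\geq\frac{J\Lambda^2}{64}.
\end{equation}

\emph{Step 3: approximation by a small subspace.} Call an outcome good if $|v(z)|\le\|z\|_o$ for all the vectors $z=\sum_{a=1}^k\pm w_{i_a}$. There are at most $(2J)^k$ such vectors. Since $\varphi\le\|\cdot\|_o$, the bad outcomes have total probability at most $(2J)^k\alpha\le k^{-4}$. By \eqref{vbound}, the entries of $Y$ are always bounded by $k^2$.

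View the vectors $\re Y$ of the good outcomes as functions on $\{1,\ldots,J\}$. Suppose they $2$-shatter $k$ points $i_1,\ldots,i_k$. Then for all signs,
\[
\Big\|\sum_a\varepsilon_aw_{i_a}\Big\|_o\geq2k+\sum_a\varepsilon_a\ell(i_a).
\]
Averaging over the signs contradicts \eqref{Rad} at $x=y$. The same argument applies to $\im Y$.

Apply the entropy theorem to these two classes, divided by $k^2$, with the uniform measure and $t=2/(ck^2)$. Altogether there are at most $2(ck^2)^{c'k}\le\sqrt J$ centers. Their complex span $\mathcal U$ satisfies $\dist(Y,\mathcal U)^2\lesssim J$ for all good outcomes. The bad outcomes add at most $Jk^4\cdot k^{-4}$ to the expectation. Comparison with \eqref{far} gives $\Lambda\lesssim1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(I)]
Let $N=n+1$, and let $\cF$ consist of the matrices
\[
\begin{pmatrix}A&B\xi\\ \eta^*C&0\end{pmatrix},\qquad|\xi|=|\eta|=1,
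\]
where $A,B,C$ are blocks of three arbitrary elements of $\cK$. This set is compact, and Observation \ref{reduce} applies to it. For bounded $n$ the claim follows from Proposition \ref{norm}(I) and John's theorem.

For large $n$, let $k=2^h$ be the largest power of two with $2^{k^5}\le N$. Then $h\gtrsim\log\log n$. On $\C^n\oplus\C$ take the norm $\|(x,t)\|_o=\|x\|_\cC+h|t|$. By Proposition \ref{norm},
\[
\frac1k\,\Ex\Big\|\sum_a\varepsilon_aF_a(x,t)\Big\|_o\lesssim\frac{\|x\|_\cC}h+|t|+\frac h{\sqrt k}\|x\|_\cC\lesssim\frac1h\|(x,t)\|_o .
\]
Proposition \ref{MW} now gives $\kappa(\cF)\lesssim\sqrt n/\log\log n$.
\end{proof}

\section{Lossless operations of higher degree}\label{S:deg}

For the lower bound we use the inequalities of \cite{BCL}. For $2\le q<\infty$ and complex vectors $x,y$,
\[
\tfrac12\big(|x+y|_q^2+|x-y|_q^2\big)\le|x|_q^2+(q-1)|y|_q^2,
\]
and the reverse inequality holds with $\tilde q$ in place of $q$. Thus $|x+ty|_q^2-(q-1)t^2|y|_q^2$ is concave in the real variable $t$, and the corresponding function for $\tilde q$ is convex. Let $\varphi\in\C^d$ be a unit vector, and let $\sum_j\bar\varphi_jy_j=0$. Compare these functions, for the pairs $(\varphi_jx,y_j)$, with their tangents at $t=0$. The linear terms cancel in the sum over $j$, and so
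\begin{equation}\label{BCL}
\begin{aligned}
\sum_j|\varphi_jx+y_j|_q^2&\le|x|_q^2+q\sum_j|y_j|_q^2,\\
\sum_j|\varphi_jx+y_j|_{\tilde q}^2&\geq|x|_{\tilde q}^2+\frac1q\sum_j|y_j|_{\tilde q}^2 .
\end{aligned}
\end{equation}

\begin{proof}[Proof of Theorem \ref{degree}(II)]
In the notation of Section \ref{S:constr}, take $q=2+\log m$, $\epsilon=1/(20q\sqrt d)$ and $\cG=\cG(q,\epsilon)$. By Lemma \ref{large}, it suffices to show that $E\cG$ is an admissible $d$-closed {\bf cic}.

Let $M_j=M(\Delta_j,S_j)\in\cG$ for $j=1,\ldots,d$. An operation \eqref{LFT} imposes on pairs $(x_j,y_j)$, $0\le j\le d$, the relation
\begin{equation}\label{rel}
(b_0,a_1,\ldots,a_d)=U(a_0,b_1,\ldots,b_d),
\end{equation}
where the waves are relative to $I$. We claim that the pairs $(x_0,y_0)$ compatible with $y_j=M_jx_j$, $j\geq1$, form the graph of an element of $\cG$.

Apply the operation first to the strict contractions $T(E\Delta_j)\in\D$. The result is a contraction in $\D$. It is strict, because $|b_0|=|a_0|$ forces $b_j=0$ for $j\geq1$, and $\|U_{00}\|<1$. So it equals $T(E\Delta_0)$ for some $\Delta_0\in\D_+$.

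Now rewrite \eqref{rel} in the waves relative to $\Delta_0,\ldots,\Delta_d$. The relation is a subspace of dimension $(d+1)r$ on which $\re x_0^*y_0=\sum_{j\geq1}\re x_j^*y_j$. By \eqref{power}, it again has the form \eqref{rel} with a unitary $U$. By the choice of $\Delta_0$, the new block $U_{00}$ is zero. The new $U$ respects the two summands, and acts on the first through a scalar matrix of order $d+1$. Hence
\[
b_0'=\sum_j\bar\varphi_jb_j',\qquad a_j'=\psi_ja_0'+\sum_i\omega_{ji}b_i',
\]
where $\varphi,\psi\in\C^d$ are unit vectors, and $\omega$ is a contraction with $\omega\varphi=0$ and $\psi^*\omega=0$. Here and below, sums run from $1$ to $d$. Put $w_j=b_j'-\varphi_jb_0'$ and
\[
\sigma'=\sum_j|w_j|_{\tilde q}^2,\qquad
\sigma''=\sum_j|b_j''|^2-|b_0''|^2=\sum_j|a_j''|^2-|a_0''|^2\geq0 .
\]
Then $Wa_j'=\psi_jWa_0'+\sum_i\omega_{ji}Ww_i$, and $|\sum_i\omega_{ji}Ww_i|_q^2\le e^4\sigma'$ for each $j$. If $b_j=S_ja_j$ for $j\geq1$, then \eqref{BCL} gives
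\[
\|b_0\|_{(\tilde q)}^2+\frac{\sigma'}q+\sigma''\le\sum_j\|b_j\|_{(\tilde q)}^2
\le\epsilon^2\big(\|\tilde Wa_0\|_{(q)}^2+e^4qd\,\sigma'+\sigma''\big).
\]
By the choice of $\epsilon$,
\[
\|b_0\|_{(\tilde q)}^2+\frac{\sigma'}{2q}+\frac{\sigma''}2\le\epsilon^2\|\tilde Wa_0\|_{(q)}^2 .
\]
In particular, $a_0=0$ forces all the waves to vanish. The square linear system for $a_1,\ldots,a_d$ is therefore uniquely solvable for each $a_0$, and $b_0=S_0a_0$ with $S_0\in\cS(q,\epsilon)$. The pairs $(x_0,y_0)$ form the graph of $M(\Delta_0,S_0)$, as claimed.

The argument applies to every degree up to $d$. The relations
\[
x_0=x_1=x_2,\quad y_0=y_1+y_2\qquad\text{and}\qquad(x_0,y_0)=(y_1,x_1)
\]
are of the form \eqref{rel}, with $U_{00}=\frac13I$ and $U_{00}=0$ respectively. So $\cG$ is closed under sums, and each of its elements has an inverse in $\cG$. Thus $E\cG$ is a {\bf cic}. It is admissible by Lemma \ref{nonsing}, and $d$-closed by the claim.
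\end{proof}

For the upper bound we use the dual set sparsification lemma of \cite[Section 3]{BDM}, which extends the method of \cite{BSS}. Let finitely many real vectors satisfy $\sum_iv_iv_i^T=I_k$ and $\sum_iu_iu_i^T=I_l$, and let $w>k$ be an integer. Then there are weights $s_i\geq0$, at most $w$ of them non-zero, with
\[
\sum_is_iv_iv_i^T\geq\big(1-\sqrt{k/w}\big)^2I_k,\qquad
\sum_is_iu_iu_i^T\le\big(1+\sqrt{l/w}\big)^2I_l .
\]
For complex functionals the same holds with $2k,2l$ in place of $k,l$ in the constants, provided $w>2k$. To see this, apply the lemma to the real and imaginary parts, and average the inequalities at $x$ and $ix$.

\begin{proof}[Proof of Theorem \ref{degree}(I)]
By Theorem \ref{main} we may assume that $d$ is large. Let $\mathcal B\subset\cK$ be the closure of $T(\cC)$. Suppose that $(t+1)w-1\le d$. Let $U_1,\ldots,U_t$ be unitary of order $w$, and let each $\mathbf T_i$ be block diagonal with $w$ blocks from $\mathcal B$. We claim that every $r\times r$ block of
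\begin{equation}\label{layers}
\mathbf T_t(U_t\otimes I_r)\cdots\mathbf T_1(U_1\otimes I_r)
\end{equation}
lies in $\mathcal B$. By continuity, take the blocks from $T(\cC)$. Keep one input and one output of \eqref{layers}. Connect the other outputs to the other inputs through $w-1$ further arguments, all equal to $0=T(E)$. Multiply the retained output by a unimodular $\zeta$. This is a lossless operation with $U_{00}=0$ and $U_{11}\mathbf T$ nilpotent, and its degree can be raised to $d$ by unused zero arguments. For all but finitely many $\zeta$ the result lies in $T(\cC)$, which proves the claim.

In particular $\mathcal B$ is closed under products. It also contains the contractions in $\D$. Hence Observation \ref{reduce} applies to the set $\cF$ of compressions of $\mathcal B$ to $\C^n\oplus\C e_1$, and these compressions, extended by zero, lie in $\mathcal B$.

Take $t=\lceil\log d\rceil$, and let $w$ be the largest multiple of $8$ with $(t+1)w\le d$. Let $0<K<\kappa(\cF)$, and take $F,u,v$ from Lemma \ref{dual}, with $N=n+1$. For an $N\times w$ matrix $X$, let $\Phi(X)$ be its trace norm as a map from $\C^w$ to the Hilbert space defined by $|\cdot|_u$. A \emph{step} multiplies $X$ on the right by a unitary matrix, and then applies an element of $\cF$ to each column. We show that if $\Phi(X)>0$, then some step leads to a matrix $Y$ with
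\begin{equation}\label{step}
\Phi(Y)\geq\lambda\,\Phi(X),\qquad\lambda=\frac K{16\mu},\qquad\mu=1+\sqrt{2N/w}.
\end{equation}

Take the right singular vectors of $X$ for its $w/8$ largest singular values, omitting zero values. Let $\mathcal U$ be the image of their span under $X$. Sparsify $v$ on $\mathcal U$, relative to the form $\Ex|v|^2$, together with $u$. We obtain outcomes $(F_j,u_j,v_j)$ and numbers $\rho_j\geq0$, $j=1,\ldots,w$, with
\[
\sum_j\rho_j^2|v_j(x)|^2\geq\tfrac14|x|_u^2\quad(x\in\mathcal U),\qquad
\sum_j\rho_j^2|u_j(x)|^2\le\mu^2|x|_u^2\quad(x\in\C^N).
\]
By the first inequality, the matrix $Z=(\rho_jv_j(Xe_i))_{j,i}$ has trace norm at least $\Phi(X)/16$. Choose a unitary $P$ with $\tr ZP=\|Z\|_{\rm tr}$, and let $Y$ have the columns $F_jXPe_j$. By the second inequality,
\[
\mu\,\Phi(Y)\geq\Big|\sum_j\rho_ju_j(Ye_j)\Big|=K\tr ZP\geq\frac K{16}\Phi(X).
\]
This is \eqref{step}.

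On the other hand, equip $\C^n\oplus\C$ with the sum of $\|\cdot\|_\cC$ and the modulus. By the claim on \eqref{layers} and Proposition \ref{norm}(I), any $t$ consecutive steps multiply the largest norm of a column by $\lesssim w$. Iterating \eqref{step} indefinitely shows that $\lambda^t\lesssim w$, whence $\lambda\lesssim1$. So $\kappa(\cF)\lesssim\mu$. Since $w\gtrsim d/\log d$, Observation \ref{reduce} completes the proof.
\end{proof}

\section{Concluding remarks}\label{S:end}

We close with three matters which the results leave open.

\smallskip\noindent
1. The hypotheses.\\
Condition (c) cannot be dropped from Theorem \ref{main}(I). For $n=\nu=p=1$, the matrices $\left(\begin{smallmatrix}-z_1&0\\ c&z_2\end{smallmatrix}\right)$ with $z_1,z_2\in\C_+$ and $c\in\C$ form a {\bf cic} which satisfies (a) and (b), and has infinite gap. Condition (b), and with it the use of complex scalars, enters Section \ref{S:norm} at several points. We make no claim on upper bounds for cones of real realizations.

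\smallskip\noindent
2. Small orders.\\
The constants have not been computed, and the matrix $W$ is random. It would be of interest to find an explicit $W$, and the least $n$ for which an admissible {\bf cic} has gap larger than $1$.

\smallskip\noindent
3. The logarithms.\\
For $d\le n$, the two bounds in Theorem \ref{degree} differ by a factor of order $\log n\,\sqrt{\log d}$. For $d=2$, the two theorems place the largest gap between $\sqrt n/\log n$ and $\sqrt n/\log\log n$, up to constants. We do not know whether closure under the further operations of degree two, such as the product of Cayley transforms, changes the order found in Theorem \ref{main}.

\end{document}
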